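# The Winner's Posterior: A Short Proof That Best-of-N Follows the UCB Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt optimizers often sample $N$ small edits and keep the one that a language-model critic scores highest. Kang and Yoganarasimhan (2025) justify this rule with a theorem: as $N\to\infty$ and then the edit size tends to zero, the selected edit follows the gradient of an Upper Confidence Bound (UCB) acquisition function. Their proof uses five lemmas and couples the sampled directions with the nearly maximal noise values. We give a proof in two steps. Bayes' rule, applied at the winning score, shows that the winner nearly maximizes the critic's standard deviation. A first-order expansion then gives the theorem, with no estimate on the size of Gaussian maxima.

The printed statement omits two qualifications present in its proof. The uncertainty gradient is nonzero, and the improvement error is relative to the size of the UCB gradient. We show by examples that neither can be dropped, and we determine exactly when the direction claim survives without the first.

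## 1 Introduction

### 1.1 Best-of-N Selection for Prompt Optimization

Testing a prompt on real users is expensive, whereas asking a language model to compare drafts is cheap. The TextBO algorithm of Kang and Yoganarasimhan (2025), henceforth KY, exploits this difference. Between tests, it draws textual edits in the style of Yuksekgonul et al. (2025) and lets a critic choose among them. The main theorem of KY relates this choice to gradient ascent on the UCB function $\mu+\beta\sigma$ of Bayesian optimization (Srinivas et al., 2012). Here $\mu$ and $\sigma$ are the mean and standard deviation of the critic's score.

### 1.2 Research Agenda and Challenges

Our goal is a short, self-contained proof of that theorem.

**Challenges.** A candidate can win through a good direction or through lucky noise. KY separate the two effects by first locating the largest noise value. They then find a candidate whose noise lies in a thin band below that value and whose direction lies in a shrinking, randomly centered cap. The argument uses Gaussian extreme-value theory, the Borel–Cantelli lemma, a Chernoff bound, conditional binomial counts, and a stability lemma for maximizers.

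**Approach.** We condition on all the scores. The winner's index is then known, and Bayes' rule for a single observation gives the law of its direction. We need only one fact about the winning score, namely that it tends to infinity.

### 1.3 Contributions

First, we reduce the theorem to one elementary lemma and Taylor's inequality. The whole proof is in Appendix A. Second, the proof applies to every exploration weight tending to infinity, including the Gaussian quantile used by KY. Third, we correct the printed statement and settle the case $\nabla\sigma=0$, which KY treat in a remark without proof.

## 2 Related Literature

Three lines of work bear on the argument.

The first concerns optimization in language space. The model and the theorem are due to KY, and theirs is the only earlier proof we know. None of their lemmas is assumed here.

The second concerns concomitants of order statistics, which are the variables paired with the ranked members of a sample. The winning direction is such a concomitant, and the conditioning identity we use is classical (Bhattacharya, 1974; Yang, 1977).

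The third asks which member of a heterogeneous sample attains the maximum (Davydov and Rotar, 2024). Among Gaussian groups of comparable size, the group with the largest variance wins; see Zhang et al. (2026). The closest result to our Lemma 1 is the "scale beats shift" proposition of Gui et al. (2026). They use the posterior at a large score to show that Best-of-N selects the reward level with the largest noise variance, assuming that this level is unique. Lemma 1 uses the same mechanism on a sphere and without uniqueness. We do not claim the mechanism as new. Our contribution is to show that it suffices for the UCB theorem.

## 3 Problem Definition

Let $e\in\mathbb R^d$ be the embedding of the current prompt and let $\mathbb S$ be the unit sphere. An edit of size $\varepsilon$ in direction $u\in\mathbb S$ moves the embedding by $\varepsilon u+r(\varepsilon,u)$. One step draws directions $u_1,\dots,u_N$, which receive the noisy scores

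$$Y_i=\mu(e+\varepsilon u_i)+\sigma(e+\varepsilon u_i)\,\xi_i .$$

With $i^\star\in\arg\max_iY_i$, the selected direction and the resulting move are

$$\hat u_N=u_{i^\star},\qquad \Delta_N=\varepsilon\hat u_N+r(\varepsilon,\hat u_N).$$

**Acquisition function.** Put $A_\beta=\mu+\beta\sigma$, $g=\nabla\mu(e)$ and $h=\nabla\sigma(e)$. For a weight $\beta_N$, the UCB gradient direction is

$$v_N=\frac{\nabla A_{\beta_N}(e)}{\|\nabla A_{\beta_N}(e)\|}=\frac{g+\beta_Nh}{\|g+\beta_Nh\|}.$$

Let $\varphi$ and $Q$ be the standard Gaussian density and upper tail, and define $q_N$ by $Q(q_N)=1/N$. The bounds $\varphi(x+1)\le Q(x)\le \exp(-x^2/2)$ for $x\ge0$ give $q_N\sim\sqrt{2\ln N}$.

**Target statement.** Theorem 1 of KY takes $\beta_N=q_N$ and lets $N\to\infty$ before $\varepsilon\downarrow0$. It makes a direction claim,

$$\hat u_N-v_N=o_p(1),\qquad \frac{\Delta_N}{\|\Delta_N\|}-v_N=o_p(1),\tag{1}$$

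and an improvement claim, printed as

$$A_{\beta_N}(e+\Delta_N)\ge A_{\beta_N}(e)+\varepsilon\|\nabla A_{\beta_N}(e)\|-o_p(\varepsilon).\tag{2}$$

KY identify $\Delta_N/\|\Delta_N\|$ with $\hat u_N$. These can differ by $O(\varepsilon)$, so (1) lists both.

## 4 Theory: The Best-of-N Gradient through the Winner's Posterior

### 4.1 Intuitive Explanation

Suppose a candidate is seen to have a very large score $y$. Its standard deviation affects the log-likelihood of that score at order $y^2$, while its mean matters only at order $y$. The winner therefore almost maximizes $\sigma$ over the sphere of radius $\varepsilon$ about $e$. For small $\varepsilon$ and $h\ne0$, this puts its direction near $h/\|h\|$. The UCB direction $v_N$ has the same limit, because $\beta_N\to\infty$.

### 4.2 Rigorous Derivation

The assumptions are those of KY. They impose $\sigma(e)>0$ in their remark on edge cases.

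**Assumption 1 (Edits).** There are $C<\infty$ and $\varepsilon_0>0$ such that $\|r(\varepsilon,u)\|\le C\varepsilon^2$ for all $u\in\mathbb S$ and $0<\varepsilon\le\varepsilon_0$.

**Assumption 2 (Smoothness).** The functions $\mu$ and $\sigma$ have $L$-Lipschitz gradients near $e$, and $\sigma(e)>0$.

**Assumption 3 (Sampling).** The $u_i$ are i.i.d. with a law $\rho$ whose density on $\mathbb S$ is bounded below by a positive constant. The $\xi_i$ are i.i.d. standard Gaussians, independent of the directions.

**Assumption 4 (Order of limits).** The limit in $N$ precedes the limit in $\varepsilon$. Thus $X=o_p(1)$ means that $\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\mathbb P(\|X\|>\eta)=0$ for every $\eta>0$, and $o_p(\varepsilon)$ means $\varepsilon\,o_p(1)$.

Throughout, $\varepsilon\le\varepsilon_0$ is small enough that $C\varepsilon\le1/2$ and that, on the closed ball of radius $2\varepsilon$ about $e$, the gradients are $L$-Lipschitz and $\sigma$ is positive. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$ with $\varepsilon$ fixed. We abbreviate

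$$m(u)=\mu(e+\varepsilon u),\qquad s(u)=\sigma(e+\varepsilon u),\qquad s^*=\max_{\mathbb S}s .$$

**Lemma 1 (The winner maximizes uncertainty).** *For fixed $\varepsilon$, $s(\hat u_N)\to s^*$ in probability as $N\to\infty$.*

**Theorem 1 (Best-of-N follows the UCB gradient).** *Under Assumptions 1–4, let $\beta_N$ be $q_N$ or any other deterministic sequence tending to infinity. Put $K=3L+C\|h\|+2$. Then w.h.p.*

$$A_{\beta_N}(e+\Delta_N)\ge A_{\beta_N}(e)+\varepsilon\|\nabla A_{\beta_N}(e)\|-K\beta_N\varepsilon^2.\tag{3}$$

*If $h\ne0$, then the direction claim (1) holds, and*

$$A_{\beta_N}(e+\Delta_N)\ge A_{\beta_N}(e)+\big(\varepsilon-o_p(\varepsilon)\big)\|\nabla A_{\beta_N}(e)\|.\tag{4}$$

Both results are proved in Appendix A. Since every divergent weight works, this order of limits does not single out the scale $\sqrt{\ln N}$.

### 4.3 Comparison with the Printed Statement

The proof in KY also assumes $h\ne0$. Its last step obtains the gain $\varepsilon\|\nabla A_{\beta_N}(e)\|(1-o_p(1))$, as in (4), and then drops the unbounded factor $\|\nabla A_{\beta_N}(e)\|$ from the error to write (2). The theorem is false if either qualification is removed. In both examples below, $d=2$, $e=0$, $r\equiv0$, and $\rho$ is uniform.

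**Example 1 (The direction claim can fail when $h=0$).** Let $\mu(x)=x_1$ and $\sigma(x)=1+x_2^2$, so that $v_N=(1,0)$. By Lemma 1, $\hat u_N$ approaches the set $\{(0,1),(0,-1)\}$ in probability for every fixed $\varepsilon$. It is therefore asymptotically orthogonal to $v_N$.

**Example 2 (The error must scale with $\beta_N$).** Let $\mu=0$ and $\sigma(x)=1+x_1-\|x\|^2$ near the origin. Every $u\in\mathbb S$ satisfies

$$A_{\beta_N}(\varepsilon u)\le A_{\beta_N}(0)+\varepsilon\|\nabla A_{\beta_N}(0)\|-\beta_N\varepsilon^2 .$$

Since $\beta_N\varepsilon^2\to\infty$ for fixed $\varepsilon$, no choice of direction satisfies (2) literally. The order of the error in (3) is thus optimal.

The next result describes when the qualifications can be removed. It is proved in Appendix B and is not used for Theorem 1.

**Proposition 1 (Edge cases).** *Under Assumptions 1–4, let $\beta_N=q_N$.*

*(a) Suppose $h=0$ and $g\neq0$. Then (1) holds if and only if the distance from $g/\|g\|$ to $Z_\varepsilon=\arg\max_{u\in\mathbb S}\sigma(e+\varepsilon u)$ tends to zero with $\varepsilon$. In particular, (1) holds when $\sigma$ is constant near $e$.*

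*(b) Suppose that $r\equiv0$ or that $\sigma$ is constant near $e$. If any rule for choosing a direction satisfies (2) literally, then Best-of-N does. This is the case when, in addition, $\sigma$ is affine near $e$.*

When $g=h=0$, the direction $v_N$ is undefined. Theorem 1 and part (a) therefore prove (1) in every instance where it is true.

## 5 Conclusion

For large $N$, Best-of-N selection and UCB ascent agree because both seek the direction in which uncertainty grows fastest. Conditioning on the scores turns this observation into a short proof. The result concerns a single step, and we make no claim about the regret of the full TextBO algorithm.

## Appendix A: Proofs

### A.1 Auxiliary lemma

*Proof of Lemma 1.* Fix $0<\delta<s^*/2$ and put

$$B=\{u\in\mathbb S:s(u)\le s^*-2\delta\},\qquad G=\{u\in\mathbb S:s(u)>s^*-\delta\}.$$

The set $G$ is nonempty and open in $\mathbb S$, so $\rho(G)>0$.

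Given $u_i=u$, the score $Y_i$ has the Gaussian density $f_u$ with mean $m(u)$ and standard deviation $s(u)$. Since $m$, $s$ and $1/s$ are bounded,

$$\ln f_u(y)=-\frac{y^2}{2s(u)^2}+O(y)\qquad\text{as }y\to\infty,\text{ uniformly in }u.$$

By Bayes' rule, the probability that $u_i\in B$ given $Y_i=y$ is

$$p(y)=\frac{\int_Bf_u(y)\,\rho(du)}{\int_{\mathbb S}f_u(y)\,\rho(du)}\le\frac1{\rho(G)}\exp\left(-\frac{y^2}{2(s^*-2\delta)^2}+\frac{y^2}{2(s^*-\delta)^2}+O(y)\right).$$

Hence $p(y)\to0$ as $y\to\infty$.

The pairs $(u_i,Y_i)$ are independent, so $\mathbb P(u_i\in B\mid Y_1,\dots,Y_N)=p(Y_i)$. Ties have probability zero, so the scores determine $i^\star$. For every $t$, it follows that

$$\mathbb P(\hat u_N\in B)=\mathbb E\Big[p\big(\max_iY_i\big)\Big]\le\mathbb P(Y_1\le t)^N+\sup_{y>t}p(y).$$

Since $\mathbb P(Y_1\le t)<1$, letting $N\to\infty$ and then $t\to\infty$ gives $\mathbb P(\hat u_N\in B)\to0$. ∎

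### A.2 Proof of Theorem 1

The gradient of $\sigma$ is $L$-Lipschitz, so Taylor's inequality gives

$$|\sigma(e+x)-\sigma(e)-h^\top x|\le\tfrac L2\|x\|^2\qquad(\|x\|\le2\varepsilon).\tag{A1}$$

In particular,

$$s^*\ge\sigma(e)+\varepsilon\|h\|-\tfrac L2\varepsilon^2,\qquad s(\hat u_N)\le\sigma(e)+\varepsilon h^\top\hat u_N+\tfrac L2\varepsilon^2 .$$

By Lemma 1, $s(\hat u_N)\ge s^*-\varepsilon^2$ w.h.p. We work on this event, where

$$h^\top\hat u_N\ge\|h\|-(L+1)\varepsilon.\tag{A2}$$

**Direction.** If $h\ne0$, then (A2) gives

$$\Big\|\hat u_N-\frac h{\|h\|}\Big\|^2=2-\frac{2h^\top\hat u_N}{\|h\|}\le\frac{2(L+1)\varepsilon}{\|h\|}.$$

Also $v_N\to h/\|h\|$, because $\beta_N\to\infty$. Finally, $\|\Delta_N/\varepsilon-\hat u_N\|\le C\varepsilon\le1/2$, so $\Delta_N\neq0$ and $\big\|\Delta_N/\|\Delta_N\|-\hat u_N\big\|\le2C\varepsilon$. These three facts prove (1).

**Improvement.** Now let $h$ be arbitrary. Since $\|\Delta_N\|\le2\varepsilon$, (A1) and (A2) give

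$$\sigma(e+\Delta_N)-\sigma(e)\ge\varepsilon h^\top\hat u_N-C\|h\|\varepsilon^2-2L\varepsilon^2\ge\varepsilon\|h\|-(K-1)\varepsilon^2.$$

Multiply by $\beta_N$, add the change in $\mu$, and use $\beta_N\|h\|\ge\|\nabla A_{\beta_N}(e)\|-\|g\|$. This yields

$$A_{\beta_N}(e+\Delta_N)-A_{\beta_N}(e)\ge\varepsilon\|\nabla A_{\beta_N}(e)\|-(K-1)\beta_N\varepsilon^2+\big[\mu(e+\Delta_N)-\mu(e)-\varepsilon\|g\|\big].$$

The bracket is bounded independently of $N$, so it is at least $-\beta_N\varepsilon^2$ for large $N$. This proves (3). If $h\ne0$, then $\beta_N/\|\nabla A_{\beta_N}(e)\|\to1/\|h\|$, so (3) implies (4). ∎

## Appendix B: Edge Cases

Proposition 1 needs a sharper form of Lemma 1. Its proof borrows KY's idea of finding a candidate with both a good direction and large noise, but uses deterministic thresholds. Write $\beta=q_N$ and $a(u)=m(u)+\beta s(u)$.

**Lemma 2.** *For fixed $\varepsilon$, the gap $\gamma_N=\max_{\mathbb S}a-a(\hat u_N)$ tends to zero in probability.*

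*Proof.* Fix $\delta>0$. Integrating $\varphi(t+\delta)\le\exp(-x\delta)\varphi(t)$ over $t\ge x$ gives $Q(x+\delta)\le\exp(-x\delta)Q(x)$. Since $NQ(\beta)=1$,

$$NQ(\beta+\delta)\le\exp(-\beta\delta),\qquad NQ(\beta-\delta)\ge\exp(\beta\delta-\delta^2).$$

The first bound shows that w.h.p. every $\xi_i$ is at most $\beta+\delta$.

The function $a$ has Lipschitz constant $O(\beta)$, so the set $H=\{u:a(u)\ge\max a-\delta\}$ contains a cap of radius of order $1/\beta$. Thus $\rho(H)\ge c\beta^{1-d}$ for large $N$, with $c>0$ independent of $N$. The probability that no $j$ has both $u_j\in H$ and $\xi_j\ge\beta-\delta$ is at most $\exp(-\rho(H)NQ(\beta-\delta))$. By the second bound, this tends to zero.

Since $Y_i=a(u_i)+s(u_i)(\xi_i-\beta)$, we conclude that w.h.p.

$$a(\hat u_N)+s^*\delta\ge Y_{i^\star}\ge Y_j\ge\max a-\delta-s^*\delta .$$

Hence $\gamma_N\le(1+2s^*)\delta$ w.h.p., and $\delta$ was arbitrary. ∎

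*Proof of Proposition 1.* (a) Here $v_N=v:=g/\|g\|$. As in Appendix A.2, the normalized move is within $2C\varepsilon$ of $\hat u_N$, so it suffices to consider $\hat u_N$.

By Lemma 1 and compactness, $\operatorname{dist}(\hat u_N,Z_\varepsilon)\to0$ in probability for fixed $\varepsilon$. The triangle inequality then shows that (1) forces $\operatorname{dist}(v,Z_\varepsilon)\to0$.

Conversely, let $z$ be a point of $Z_\varepsilon$ nearest to $v$. From $a(\hat u_N)\ge a(z)-\gamma_N$ and $s(\hat u_N)\le s(z)$ we get $m(\hat u_N)\ge m(z)-\gamma_N$. By Lemma 2, $\gamma_N\le\varepsilon^2$ w.h.p. On that event, Taylor's inequality for $\mu$ gives $g^\top(z-\hat u_N)\le(L+1)\varepsilon$, and so

$$\|\hat u_N-v\|^2=\|z-v\|^2+2v^\top(z-\hat u_N)\le\operatorname{dist}(v,Z_\varepsilon)^2+\frac{2(L+1)\varepsilon}{\|g\|}.$$

This proves sufficiency.

(b) Under either hypothesis, $A_\beta(e+\varepsilon u+r(\varepsilon,u))=a(u)+O(\varepsilon^2)$ uniformly in $u$ and $N$. No direction can therefore improve on $\hat u_N$ by more than $\gamma_N+O(\varepsilon^2)$, which is $o_p(\varepsilon)$ by Lemma 2. If $\sigma$ is affine near $e$, Taylor's inequality for $\mu$ gives

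$$\max_{\mathbb S} a\ge A_\beta(e)+\varepsilon\|\nabla A_\beta(e)\|-\tfrac L2\varepsilon^2,$$

and (2) follows. ∎
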